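# How Far Must a Learner Leave the Safe Set? Upper and Lower Bounds for Online Control with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Sun and Kapoor showed that an unknown nonlinear system can be controlled with $\widetilde O(\sqrt T)$ regret while a control barrier function stays above $-O(L\epsilon/\eta)$. Here $L$ is the barrier's Lipschitz constant, $\eta$ its decay rate, and $\epsilon$ the initial model error. We determine how far this violation can be reduced when the initial uncertainty is a spectral-norm ball and the barrier constraint is feasible for each model in it.

Let $n$ be the state dimension, $r$ the number of features and $H$ the horizon. For $3\le n\le 1/\eta\le\min(r,H)$ and small noise, the optimal violation over Lipschitz barriers is $\Theta(L\epsilon\sqrt{n/\eta})$. If the barrier has a $\kappa$-Lipschitz gradient, the violation can be held to $\widetilde O(\kappa n\epsilon^2+L\epsilon\sqrt n)$, with no dependence on $\eta$. Both rates come from one formula in the modulus of continuity of the gradient, which at small noise is tight up to a logarithmic factor. The upper bounds are attained by oracle-based learners that adapt within episodes and keep the original regret rate for bounded costs. If only the true model is assumed feasible, $L\epsilon/\eta$ cannot be improved in the same regime.

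**Keywords:** Safe learning · Control barrier functions · Minimax lower bounds.

## 1 Introduction

A controller that learns its dynamics online will sometimes act on a wrong model. For safety, it matters how far these errors can carry the state outside the safe set. We call this quantity the *violation depth*.

Luo, Sun and Kapoor [1] combine discrete-time control barrier functions (CBFs) with the optimistic algorithm of Kakade et al. [2]. Their depth bound $O(L\epsilon/\eta)$ has the form of an input-to-state safety bound [3]: each step may lose $L\epsilon$, and the barrier remembers about $1/\eta$ steps. They give no lower bound.

Adaptive CBFs suggest that faster learning should help. In continuous time they need only a buffer that shrinks as the adaptation gain grows [4,5,6]. In particular, Lopez and Slotine [6] assume, as we do, that the barrier condition is feasible for each model separately. In discrete time an error acts for a whole step before it is seen. The discrete-time certificate of Liu et al. [7] gives exact safety, but requires a single input that absorbs the worst-case prediction error.

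The lower bounds we know of concern other quantities or other systems. They cover cumulative violation in tabular problems [8], sample complexity [9], and the regret of uniformly safe controllers [10]. Consistent model chasing bounds the number of mistakes [11], and Ho [12] found the exact minimax peak for a scalar linear system. We know of no earlier characterization of the depth in the model of [1].

Our **main contributions** are:

1. Learners that keep the regret rate of [1] and improve its depth (Theorem 1).
2. Lower bounds for all learners, whatever their regret, that match at small noise up to a logarithmic factor (Theorem 2).
3. An example showing that feasibility of the true model alone does not permit this improvement (Proposition 1).

The table gives the optimal depth for $3\le n\le1/\eta\le\min(r,H)$ and small noise. It omits constants and, in the last two rows, a logarithm.

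| Constraint feasible for | Barrier | Optimal depth |
|---|---|---|
| the true model only | Lipschitz, even affine | $L\epsilon/\eta$ |
| each model | Lipschitz | $L\epsilon\sqrt{n/\eta}$ |
| each model | $\alpha$-Hölder gradient, constant $\kappa$ | $\min\{L\epsilon\sqrt{n/\eta},\ \kappa(\epsilon\sqrt n)^{1+\alpha}\eta^{-(1-\alpha)/2}+L\epsilon\sqrt n\}$ |
| each model | $\kappa$-Lipschitz gradient | $\min\{L\epsilon\sqrt{n/\eta},\ \kappa n\epsilon^2+L\epsilon\sqrt n\}$ |

Several ingredients are borrowed. The estimator is a bounding-ellipsoid form of least squares [13,14]. The pessimistic model update is an implicit, randomized analogue of the adaptation laws in [4,5,6]. The regret analysis follows [2]. Hiding signs on orthogonal features is standard in online regression [15].

## 2 Preliminaries

### 2.1 Dynamical System and Calibrated Model

Each of $T$ episodes starts at $x_0$ and runs for $H$ steps of

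$$x_{j+1}=\hat f(x_j,u_j)+W^\star\phi(x_j,u_j)+w_j,\qquad w_j\sim\mathcal N(0,\sigma^2I_n).$$

The state lies in $\mathbb R^n$, the input set $\mathcal U$ is compact, and $\sigma>0$. The maps $\hat f$ and $\phi$ are known and continuous, and $W^\star\in\mathbb R^{n\times r}$ is unknown. Throughout, $n\ge3$ and $0<\delta\le1/100$.

**Assumption 1 (Calibration).** We have $\|\phi\|\le1$, and $W^\star$ lies in a known compact convex set $\mathcal W\subseteq\{W:\|W\|_2\le\epsilon\}$.

This is the calibrated model of [1] in normalized coordinates. Their initial set is a convex subset of $\{W:\|(W-\overline W_0)V_0^{1/2}\|_2\le\beta_0\}$. Absorbing $\overline W_0\phi$ into $\hat f$ and rescaling the features gives Assumption 1 with $\epsilon=\beta_0\sup\|V_0^{-1/2}\phi\|$. We treat $\mathcal W$ as the learner's only prior information about $W^\star$.

### 2.2 Discrete-time Control Barrier Functions

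The barrier $h:\mathbb R^n\to\mathbb R$ is continuously differentiable and $L$-Lipschitz, with $h(x_0)\ge0$. For $\eta\in(0,1)$ put

$$\gamma=1-\eta,\qquad \ell=\ln(Hn/\delta),\qquad m=\sigma\sqrt{2n\ell}.$$

An input $u$ is *admissible for $W$ at $x$* if it satisfies the constraint of [1]:

$$h\big(\hat f(x,u)+W\phi(x,u)\big)\ge\gamma h(x)+Lm. \tag{1}$$

**Assumption 2 (Feasibility).** Each $W\in\mathcal W$ has an admissible input at each state.

The input may depend on $W$. The sampling algorithm of [1] needs this assumption for its planning step to be feasible whichever model it draws.

The margin in (1) leaves some room, which we will use.

**Lemma 1.** In each episode, the event $\mathcal E=\{\|w_j\|\le 2m/3\text{ for all }j<H\}$ has probability at least $1-\delta$.

*Proof.* We have $\Pr(\chi_3^2>x)\le(1+1/x)\sqrt{2x/\pi}\,e^{-x/2}$. At $x=8\ell/3$ this is at most $1.5\sqrt\ell\,e^{-4\ell/3}\le e^{-\ell}$, since $\ell>5$. Apply this to the $n$ cyclic triples of consecutive coordinates of each $w_j/\sigma$. Each coordinate lies in three triples. So with probability at least $1-Hne^{-\ell}=1-\delta$, every $\|w_j\|^2$ is at most $8n\ell\sigma^2/9=(2m/3)^2$. ∎

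On $\mathcal E$, an input that is admissible for any model in $\mathcal W$ gives

$$h(x_{j+1})\ge\gamma h(x_j)-2L\epsilon. \tag{2}$$

Summing (2) recovers the bound of [1].

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,2L]$ with $\sup\omega=2L$ and $\omega(s)/s$ nonincreasing. Thus

$$\omega(s)\ge\omega(s')\min(1,s/s'). \tag{3}$$

The barrier *has modulus $\omega$* if $\|\nabla h(x)-\nabla h(y)\|\le\omega(\|x-y\|)$ for $x\ne y$. The choice $\omega\equiv2L$ allows every barrier. The choice $\omega(s)=\min(\kappa s^\alpha,2L)$ with $0<\alpha\le1$ describes Hölder gradients.

### 2.3 Learning Objective

Stage costs are known and lie in $[0,1]$. Let $J^\pi(W)$ be the expected episode cost of policy $\pi$ under model $W$. Let $\Pi_W$ consist of the policies in a given class that are admissible for $W$ at every state. As in [1], regret is the total cost minus $T\min_{\pi\in\Pi_{W^\star}}J^\pi(W^\star)$, and this minimum is assumed to exist. Optimization problems are solved by measurable oracles, and we make no claim about running time.

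A learner may randomize and may use its whole history at every step. Its depth in episode $t$ is

$$D_t=\max_{0\le j\le H}\big(-h(x_j^t)\big)_+ .$$

Our bounds use the quantities

$$K=\min(r,H),\qquad k=\sum_{i=0}^{K-1}\gamma^{2i},\qquad d=\min(n,k),\qquad a=\epsilon\sqrt{d/k}.$$

Informally, a learner can be surprised $k$ times within the barrier's memory, each time by an error of size $a$. The rate we establish is

$$\boxed{\ \mathcal D=k\,a\,\omega(a)+L\epsilon\sqrt d\ }$$

For $q\in(0,1)$ we have $\sum_{i<K}q^{2i}\ge\frac12\sum_{i<K}q^i$. Also $\sum_{i<K}\gamma^i\ge(1-e^{-1})\min(K,1/\eta)$. Hence

$$\tfrac14\min(K,1/\eta)\le k\le\min(K,1/\eta),\qquad\sum_{i<K}\gamma^i\le2k,\qquad\sum_{i<K}\gamma^{4i}\ge k/2. \tag{4}$$

## 3 Algorithm and Analysis

### 3.1 Recovery Control within an Episode

For matrices write $\|W\|_V^2=\operatorname{tr}(WVW^\top)$. Put $\phi_j=\phi(x_j,u_j)$, $m'=2m/3$, and

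$$G_j(W)=\max_{u\in\mathcal U}h\big(\hat f(x_j,u)+W\phi(x_j,u)\big).$$

**Algorithm 1 (Recovery with parameter $\mu\in[0,\infty]$).** Start with $V=I$ and with $A$ the element of $\mathcal W$ of least Frobenius norm. At step $j$:

1. If $\mu=\infty$, set $B_j=A_j$ and play a maximizer in $G_j(B_j)$. Otherwise let $B_j$ minimize $G_j(W)+\mu\|W-A_j\|_{V_j}^2$ over $\mathcal W$, and draw $u_j$ from the distribution in Lemma 3.
2. Observe the residual $R_j=x_{j+1}-\hat f(x_j,u_j)-B_j\phi_j$.
3. If $\|R_j\|\le m$ or $\phi_j=0$, set $A_{j+1}=B_j$ and $V_{j+1}=V_j$. Otherwise put $g_j=\phi_j^\top V_j^{-1}\phi_j$ and $\nu_j=(\|R_j\|/m'-1)/g_j$, and set
$$V_{j+1}=V_j+\nu_j\phi_j\phi_j^\top,\qquad A_{j+1}=\arg\min_{W\in\mathcal W}\ \|W-B_j\|_{V_j}^2+\nu_j\|R_j-(W-B_j)\phi_j\|^2 .$$

By Assumption 2, $u_j$ is admissible for $B_j$. Define

$$\Phi_j=\|W^\star-A_j\|_{V_j}^2,\qquad p_j=\|W^\star-B_j\|_{V_j}^2-\Phi_{j+1},$$

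$$q_j=\operatorname{tr}V_j^{-1}-\operatorname{tr}V_{j+1}^{-1},\qquad \xi_j=(\|R_j\|-m)_+ .$$

The initial $A$ is the projection of $0$ onto $\mathcal W$, so the initial $\Phi$ is at most $\|W^\star\|_F^2$.

**Lemma 2 (Residuals pay for progress).** On $\mathcal E$ we have $p_j\ge0$, $0\le q_j\le1$, $\xi_j^2\le p_jq_j$ and $\xi_j\le3p_j/(4m)$. Over any run of Algorithm 1, $\sum_jq_j\le K$.

**Lemma 3 (Pessimism controls the first-order error).** Let $\mu<\infty$ and
$$M_u=\nabla h\big(\hat f(x_j,u)+B_j\phi(x_j,u)\big)\,\phi(x_j,u)^\top .$$
There is a finitely supported distribution on the maximizers in $G_j(B_j)$ such that, for all $W\in\mathcal W$,

$$\mathbb E_u\langle M_u,W-B_j\rangle\ge\mu\big(\|W-B_j\|_{V_j}^2-\|W-A_j\|_{V_j}^2\big).$$

Both lemmas are proved in Appendix A. Lemma 3 requires no convexity of $h$ or $\mathcal U$. It says that moving the estimate away from the truth raises the barrier, in expectation and to first order. What remains is curvature and a martingale, which give the two terms of $\mathcal D$.

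### 3.2 Optimism-based Learning with Hand-over

Let $\Sigma_t=(\sigma^2/\epsilon^2)I+\sum\phi\phi^\top$, summed over all transitions before episode $t$. Let $\overline W_t$ be the corresponding ridge estimate. Put

$$\iota=\ln(1+TH\epsilon^2/\sigma^2),\qquad\beta=\sigma\Big(1+2\sqrt{r\iota+2n\ln5+2\ln(T/\delta)}\Big).$$

**Algorithm 2.** In episode $t$:

1. Choose $(W_t,\pi_t)$ to minimize $J^\pi(W)$ over $\pi\in\Pi_W$ and $W\in\mathcal W$ with $\|(W-\overline W_t)\Sigma_t^{1/2}\|_2\le\beta$. If there is no such pair, act arbitrarily.
2. Put $\zeta_j=2\beta\|\Sigma_t^{-1/2}\phi_j\|/\sigma$. Follow $\pi_t$ up to and including the first step $j$ with $\zeta_0+\dots+\zeta_j>1$.
3. Hand over to a recovery rule for the rest of the episode.

**Theorem 1 (Upper bounds).** Under Assumptions 1 and 2, Algorithm 2 with any recovery rule satisfies

$$\mathbb E[\mathrm{Regret}_T]\le5H(\beta/\sigma)\sqrt{Hr\iota T}+H=\widetilde O\big(H\sqrt{Hr(r+n)T}\big).$$

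For each episode $t$, each of the following holds with probability at least $1-3\delta$.

**(a)** If the recovery rule is Algorithm 1 with $\mu=\infty$, then $D_t\le8L\epsilon\sqrt{dk}$ and
$$D_t\le2L\epsilon+L\min\Big\{\|W^\star\|_F\sqrt k,\ \frac{3\|W^\star\|_F^2}{4m}\Big\}.$$

**(b)** If $h$ has modulus $\omega$ and the recovery rule is the one in Appendix B.3, then
$$D_t\le144\,k\,a\,\omega(a)+40L\epsilon\sqrt{d\ell}+5L\epsilon\ell .$$

The proof is in Appendix B. For a $\kappa$-Lipschitz gradient, $ka\,\omega(a)\le\kappa n\epsilon^2$. Part (b) then gives a bound free of $\eta$ and $r$.

**Remark.** A policy that is merely admissible for one fixed model has no such guarantee. Take $r=1$, $\phi\equiv1$, $h(x)=Lx^{(1)}$, $|u|\le\epsilon$ and $\hat f=(\gamma x^{(1)}+m+u)\mathbf e_1$. The policy $u\equiv0$ is admissible for $W=0$. If $W^\star=-\epsilon\mathbf e_1$, its depth on $\mathcal E$ is at least $L(\epsilon-2m)(1-\gamma^H)/\eta$. Theorem 1(a) gives $3L\epsilon$.

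## 4 Lower Bound Results

In this section $\mathcal W$ is the full ball $\{\|W\|_2\le\epsilon\}$. All bounds concern the first episode and hold for any cost function.

**Theorem 2 (Lower bounds).** Fix $n,r,H,\eta,L,\epsilon,\sigma,\delta$.

**(a)** For every modulus $\omega$ there is a system with a barrier of modulus $\omega$ on which every learner has, for some $W^\star\in\mathcal W$,
$$\Pr\big(D_0\ge\mathcal D/140-4Lmk\big)\ge1/12 .$$

**(b)** For every $0<F\le\epsilon\sqrt d/2$ there is a system with a concave barrier on which every learner has, for some $W^\star\in\mathcal W$ with $\|W^\star\|_F=F$,
$$\Pr\big(D_0\ge LF(\sqrt k-1)-4Lmk\big)\ge1/12 .$$

These systems satisfy Assumptions 1 and 2. They have locally Lipschitz control-affine nominal dynamics, convex input sets, and features that depend only on the state. The theorem also holds when $K$ is replaced by any smaller positive integer in the definitions of $k,d,a,\mathcal D$.

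The proof is in Appendix C. It uses a corridor in which the controller must cancel an unknown wind, and an obstacle that can be passed on either side.

Define the *optimal depth* of a class of systems as the infimum of the levels that can be guaranteed on all of them with probability $1-3\delta$ in each episode. Since $3\delta<1/12$, Theorems 1 and 2 bracket it. If $m\le\mathcal D/(1120Lk)$, the optimal depth for modulus $\omega$ lies between $\mathcal D/280$ and $O(\ell\,\mathcal D)$. Part (b) shows that the coefficient $1$ of $L\|W^\star\|_F\sqrt k$ in Theorem 1(a) cannot be lowered.

For general Lipschitz barriers, the dependence on the noise is also tight.

**Corollary 1.** Under Assumptions 1 and 2, with $\omega\equiv2L$ and $m\le\epsilon/800$, the optimal depth is
$$\Theta\big(L\epsilon\min\{\sqrt{dk},\ d\epsilon/m\}\big).$$

The proof is in Appendix D. Finally, Assumption 2 cannot be weakened to feasibility of the true model.

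**Proposition 1.** Let $r\ge2$. There is a system satisfying Assumption 1, with an affine barrier, on which every learner has
$$\Pr\big(D_0\ge L(\epsilon-2m)k/3\big)\ge1/2-\delta$$
for some $W^\star$ that has an admissible input at every state.

*Proof.* Take $h(x)=Lx^{(1)}$, $x_0=0$, $\mathcal U=\{\mathbf e_1,\dots,\mathbf e_r\}$, $\phi=u$ and $\hat f=(\gamma x^{(1)}+m-\epsilon)\mathbf e_1$. Let $W^\star=\epsilon\mathbf e_1\mathbf e_I^\top$ with $I$ uniform. The input $\mathbf e_I$ is always admissible for $W^\star$.

Run the learner on the model $W=0$ for $K'=\min(H,\lfloor r/2\rfloor)\ge K/3$ steps, with the same noise and random bits. With probability at least $1/2$ it never plays $\mathbf e_I$, and then the true run is identical. On $\mathcal E$, each of these steps gives $h(x_{j+1})\le\gamma h(x_j)-L(\epsilon-2m)$. Since $\sum_{i<K'}\gamma^i\ge k/3$, averaging over $I$ finishes the proof. ∎

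For $m\le\epsilon/4$ and $\min(r,H)\ge1/\eta$, this depth is at least $L\epsilon/(24\eta)$, which matches the bound of [1].

## 5 Conclusion

When every calibrated model is feasible, adapting within an episode replaces the factor $1/\eta$ of [1] by at most $\sqrt{n/\eta}$. For smooth barriers it removes the dependence on $\eta$. The regret rate is preserved, and at small noise the resulting depth is optimal up to a logarithm.

We have not closed that logarithmic gap or found the exact noise dependence for smooth barriers. Our lower bounds also leave open how much a learner could gain from raw calibration data beyond the confidence set built from them.

## References

1. W. Luo, W. Sun, A. Kapoor. Sample-efficient safe learning for online nonlinear control with control barrier functions. arXiv:2207.14419, 2022.
2. S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
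3. S. Kolathaya, A. Ames. Input-to-state safety with control barrier functions. IEEE Control Systems Letters, 2019.
4. A. Taylor, A. Ames. Adaptive safety with control barrier functions. arXiv:1910.00555.
5. B. Lopez, J.-J. Slotine, J. How. Robust adaptive control barrier functions. arXiv:2003.10028.
6. B. Lopez, J.-J. Slotine. Unmatched control barrier functions: certainty equivalence adaptive safety. arXiv:2207.13873.
7. C. Liu, A. Alan, S. Shi, B. De Schutter. Robust adaptive discrete-time control barrier certificate. arXiv:2508.08153.
8. N. Xiong, Y. Du, L. Huang. Provably safe reinforcement learning with step-wise violation constraints. arXiv:2302.06064.
9. M. Prajapat, J. Köhler, M. Zeilinger, A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.
10. V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895.
11. D. Ho, H. Le, J. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. AISTATS, 2021.
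12. D. Ho. Consistent model chasing is minimax optimal. arXiv:2608.13651.
13. E. Fogel, Y.-F. Huang. On the value of information in system identification: bounded noise case. Automatica, 1982.
14. S. Nagaraj, S. Gollamudi, S. Kapoor, Y.-F. Huang. BEACON: an adaptive set-membership filtering technique with sparse updates. IEEE Trans. Signal Processing, 1999.
15. N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
16. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

# Appendix

## A Proofs of Lemmas 2 and 3

**Lemma 2.** If step 3 makes no update, then $p_j=q_j=\xi_j=0$ on $\mathcal E$. Otherwise drop the index $j$ and let $Q(W)$ be the objective in step 3. Note that $1+\nu g=\|R\|/m'$.

The unconstrained minimum of $Q$ is $\nu\|R\|^2/(1+\nu g)=\nu m'\|R\|$. Since $A_{j+1}$ minimizes the quadratic $Q$ over a convex set containing $W^\star$,

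$$\|W^\star-B\|_V^2+\nu\|w\|^2=Q(W^\star)\ge Q(A_{j+1})+\Phi_{j+1}\ge\nu m'\|R\|+\Phi_{j+1}.$$

Using $\|w\|\le m'$, we get
$$p\ge\nu m'(\|R\|-m')=(\|R\|-m')^2/g.$$

The Sherman–Morrison formula gives $q=\nu\|V^{-1}\phi\|^2/(1+\nu g)$. Since $\|\phi\|\le1$ and $V\succeq I$, we have $g^2\le\|V^{-1}\phi\|^2\le g\le1$. Therefore $g(1-m'/\|R\|)\le q\le1$. By Bernoulli's inequality,

$$\sqrt{pq}\ge\|R\|\,(1-m'/\|R\|)^{3/2}\ge\|R\|-\tfrac32m'=\xi .$$

Also $p\ge(\xi+m/3)^2\ge4m\xi/3$. Finally, the $q_j$ telescope to at most $r$, and there are at most $H$ of them. ∎

**Lemma 3.** Let $\mathcal M$ be the convex hull of the matrices $M_u$ over the maximizers $u$. It is compact. By Danskin's theorem, the directional derivative of $G_j$ at $B_j$ along $W-B_j$ is $\max_{M\in\mathcal M}\langle M,W-B_j\rangle$. Minimality of $B_j$ therefore gives

$$\min_{W\in\mathcal W}\max_{M\in\mathcal M}\big\langle M+2\mu(B_j-A_j)V_j,\ W-B_j\big\rangle\ge0 .$$

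The expression is affine in each argument. By the minimax theorem, one $M\in\mathcal M$ works for all $W$. This $M$ is a finite mixture of the $M_u$. The claim follows from

$$2\langle(A_j-B_j)V_j,W-B_j\rangle=\|W-B_j\|_{V_j}^2+\|A_j-B_j\|_{V_j}^2-\|W-A_j\|_{V_j}^2.\qquad∎$$

## B Proof of Theorem 1

### B.1 Confidence sets and regret

We use Theorem 1 of [16]. Let $\phi_i$ be predictable, let $z_i$ be conditionally $\sigma$-sub-Gaussian, and put $\Sigma=\Sigma_0+\sum_i\phi_i\phi_i^\top$. With probability at least $1-\delta'$, at all times,

$$\Big\|\Sigma^{-1/2}\sum_iz_i\phi_i\Big\|^2\le\sigma^2\ln\frac{\det\Sigma}{\det\Sigma_0}+2\sigma^2\ln\frac1{\delta'}.$$

Apply this to $z_i=\langle v,w_i\rangle$ for $v$ in a $\frac12$-net of the unit sphere of size at most $5^n$, with $\delta'=\delta/(5^nT)$. The net loses a factor $2$, and the log-determinant is at most $r\iota$. The ridge bias adds at most $(\sigma/\epsilon)\|W^\star\|_2\le\sigma$. So with probability at least $1-\delta/T$,

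$$\|(W^\star-\overline W_t)\Sigma_t^{1/2}\|_2\le\beta\quad\text{for all }t<T. \tag{5}$$

Condition on a history before episode $t$ for which the inequality in (5) holds at $t$. Then $J^{\pi_t}(W_t)$ is at most the benchmark cost, and $\|(W^\star-W_t)\phi_j\|\le\sigma\zeta_j$.

Couple the real episode with a run of $\pi_t$ under $W_t$, maximally at each step. While the runs agree and $\zeta_0+\dots+\zeta_j\le1$, Pinsker's inequality shows that they separate at step $j$ with probability at most $\zeta_j/2$. Let $S_t=\sum_{j<H}\zeta_j$ along the real run. The runs differ with probability at most

$$\Pr(S_t>1)+\tfrac12\mathbb E\min(1,S_t)\le\tfrac32\mathbb E\min(1,S_t).$$

The expected regret of the episode is at most $H$ times this.

Put $Z_t=\sum_j\|\Sigma_t^{-1/2}\phi_j\|^2$. Since $\det\Sigma_{t+1}\ge(1+Z_t)\det\Sigma_t$, we have $\sum_t\min(1,Z_t)\le2r\iota$. By Cauchy–Schwarz and $\beta\ge\sigma$,
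$$\min(1,S_t)^2\le4H(\beta/\sigma)^2\min(1,Z_t).$$
Hence $\sum_t\min(1,S_t)\le(\beta/\sigma)\sqrt{8Hr\iota T}$. Failure of (5) adds at most $H$ to the expected regret. This proves the regret bound.

### B.2 Part (a)

Fix an episode and work on $\mathcal E$ and (5). While the running sum of the $\zeta_j$ is at most $1$, the model error is at most $\sigma\le m/3$. Then (1) keeps $h\ge0$. By (2), the hand-over occurs at a time $i$ with $h(x_i)\ge-2L\epsilon$.

After the hand-over, (1) and the Lipschitz property give $h(x_{j+1})\ge\gamma h(x_j)-L\xi_j$. Since $B_j=A_j$, the $p_j$ telescope to at most $\|W^\star\|_F^2$. For every $i'>i$, Lemma 2 gives

$$\sum_{j=i}^{i'-1}\gamma^{i'-1-j}\xi_j\le\Big(\sum_jp_j\Big)^{1/2}\Big(\sum_j\gamma^{2(i'-1-j)}q_j\Big)^{1/2}\le\|W^\star\|_F\sqrt k .$$

The last step uses $q_j\in[0,1]$ and $\sum q_j\le K$. Lemma 2 also gives $\sum\xi_j\le3\|W^\star\|_F^2/(4m)$. This proves the second bound in (a).

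For the first bound we distinguish two cases, which are used again below.

* **Case I: $\min(n,r)\le4k$.** Then $\|W^\star\|_F^2\le\min(n,r)\epsilon^2\le4d\epsilon^2=4ka^2$. Hence
$$D_t\le2L\epsilon+3Lka\min(1,a/m)\le5L\epsilon\sqrt{dk}. \tag{6}$$
* **Case II: $\min(n,r)>4k$.** Then $d=k$ and $a=\epsilon$, and (4) gives $\min(H,1/\eta)\le4k$. Summing (2) gives $D_t\le8L\epsilon k=8L\epsilon\sqrt{dk}$.

### B.3 Part (b)

Set

$$\theta=\frac{\min(1,\sqrt{\ell/d})}{4L\epsilon},\qquad\tilde\omega(s)=\omega(s)+\theta L^2s,\qquad\Lambda(s)=s\,\tilde\omega(s),\qquad\Gamma=16k\Lambda(a),$$

with $\Lambda(0)=0$. The function $\tilde\omega$ also satisfies (3). Hence $\Lambda(cs)\le\max(c,c^2)\Lambda(s)$ for $c\ge0$.

**The recovery rule.** In Case I with $\tilde\omega(m)>L/48$, use $\mu=\infty$. Then (3) and (6) give $D_t\le2L\epsilon+144k\Lambda(a)$.

In all other situations, take $\mu=6\Lambda(a)/a^2$ in Case I and $\mu=0$ in Case II. While $h\ge-\Gamma$, play any input admissible for some model in $\mathcal W$. Whenever $h<-\Gamma$, run a fresh copy of Algorithm 1 until $h\ge-\Gamma$ again. We call such a run an *excursion*.

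**The martingale term.** At a step $j$ of an excursion, put

$$e_j=(W^\star-B_j)\phi_j,\qquad X_j=\langle M_{u_j},W^\star-B_j\rangle,\qquad N_j=X_j-\bar X_j+\theta X_j^2,$$

where $\bar X_j$ is the conditional mean of $X_j$ over the draw of $u_j$. Put $N_j=0$ at all other steps.

We have $|X_j|\le L\|e_j\|\le2L\epsilon$, so $\theta|X_j|\le\frac12$. The inequality $e^{-y-y^2}\le1-y$ for $|y|\le\frac12$ gives
$$\mathbb E[e^{-\theta N_j}\mid\text{past}]\le e^{\theta\bar X_j}(1-\theta\bar X_j)\le1.$$
Apply Ville's inequality from each of the $H$ possible starting times. With probability at least $1-\delta$,

$$\sum_{j=i}^{i'-1}N_j\ge-\ell/\theta\qquad\text{for all }i<i'\le H. \tag{7}$$

From now on work on $\mathcal E$, (5) and (7).

**One step of an excursion.** Remove the noise using the Lipschitz property, then expand $h$ around the state predicted by $B_j$. With (1), this gives

$$h(x_{j+1})\ge\gamma h(x_j)+\tfrac13Lm+X_j-\|e_j\|\,\omega(\|e_j\|).$$

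Since $h(x_j)<-\Gamma$ and $X_j^2\le L^2\|e_j\|^2$,

$$h(x_{j+1})-h(x_j)\ge\eta\Gamma+\tfrac13Lm+N_j+\bar X_j-\Lambda(\|e_j\|). \tag{8}$$

In Case I we have $\|e_j\|\le\xi_j+2m\le\max(2\xi_j,4m)$, and $\Lambda(4m)\le16m\,\tilde\omega(m)\le Lm/3$. Lemma 2 gives $\xi_j/a\le\frac12(p_j/a^2+q_j)$ and $\xi_j^2\le p_j$. Therefore

$$\Lambda(2\xi_j)\le4\Lambda(a)\big(\xi_j/a+\xi_j^2/a^2\big)\le\mu p_j+2\Lambda(a)q_j .$$

Lemma 3 gives $\bar X_j-\mu p_j\ge\mu(\Phi_{j+1}-\Phi_j)$. So (8) yields

$$h(x_{j+1})-h(x_j)\ge N_j+\mu(\Phi_{j+1}-\Phi_j)-\big(4\Lambda(a)q_j'-\eta\Gamma\big) \tag{9}$$

with $q_j'=q_j$. In Case II we have $\bar X_j\ge0$ and $\Lambda(\|e_j\|)\le\Lambda(2\epsilon)\le4\Lambda(a)$. So (9) holds with $q_j'=1$.

**Summing over an excursion.** If $1/\eta\le4k$, the last bracket in (9) is never positive. Otherwise $K\le4k$ in Case I and $H\le4k$ in Case II. Then $\sum q_j'\le4k$, and the brackets sum to at most $\Gamma$.

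The $\Phi$ terms sum to at least $-\mu\|W^\star\|_F^2\ge-24k\Lambda(a)$. By (2), an excursion starts with $h\ge-\Gamma-2L\epsilon$. Together with (7), this gives

$$D_t\le2L\epsilon+56k\Lambda(a)+\ell/\theta .$$

In every situation, therefore, $D_t\le2L\epsilon+144k\Lambda(a)+\ell/\theta$. Part (b) follows from $\ell>5$ and

$$k\Lambda(a)\le ka\,\omega(a)+\tfrac14L\epsilon\sqrt{d\ell},\qquad \ell/\theta\le4L\epsilon\big(\ell+\sqrt{d\ell}\big).\qquad∎$$

## C Proof of Theorem 2

The proof uses only $1\le K\le\min(r,H)$, which gives the theorem's last sentence.

### C.1 The unknown wind

Write $x=(\tau,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and take $x_0=0$. The coordinate $\tau$ is a position along a track, with nominal update $\tau\mapsto\tau+\Delta$, where $\Delta=3Hm$.

For $0\le j<K$, let $\phi(x)=\mathbf e_{j+1}$ when $|\tau-j\Delta|\le\Delta/3$. Interpolate linearly between these windows and extend by constants. Let $v_0,v_1,\dots$ cycle through the standard basis of $\mathbb R^{n-2}$.

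Fix $0<b\le a/2$ and put $b_j=b\gamma^{K-1-j}$. For independent uniform signs $s_j$, define

$$W^\star\mathbf e_{j+1}=(0,0,s_jb_jv_j)\quad(0\le j<K),$$

with all other columns zero. Then $\|W^\star\|_F=b\sqrt k$.

The rows of $W^\star$ have disjoint supports, so $\|W^\star\|_2$ is the largest row norm. A squared row norm is $b^2$ times the sum of $\gamma^{2i}$ over one residue class modulo $n-2$. Each term after the first is at most the average of the $n-2$ consecutive terms ending with it. Since $n-2\ge d/3$ and $k\ge d$,

$$\|W^\star\|_2^2\le b^2\big(1+k/(n-2)\big)\le4b^2k/d\le\epsilon^2 .$$

On $\mathcal E$ we have $\phi(x_j)=\mathbf e_{j+1}$ for $j<K$. We may therefore analyze the auxiliary run in which $\phi(x_j)$ is replaced by $\mathbf e_{j+1}$, at a cost of $\delta$ in probability. In that run, $s_j$ is independent of $u_j$ and of everything before it. A probability bound averaged over the signs also holds for some fixed choice of signs.

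For $0<C<L$ and $\rho>0$, let $\psi$ be the Huber function

$$\psi(z)=\begin{cases}C\|z\|^2/(2\rho),&\|z\|\le\rho,\\ C(\|z\|-\rho/2),&\|z\|>\rho.\end{cases}$$

It is convex, even and $C$-Lipschitz. Its gradient changes by at most $2C\min(1,s/\rho)$ over a distance $s$. Put $\lambda=\min\{\sqrt{L^2-C^2},\,Lm/(3\epsilon)\}$. The barriers $\lambda y\pm\psi(z)$ are then $L$-Lipschitz. By (3), they have modulus $\omega$ whenever $2C\le\omega(\rho)$.

### C.2 The corridor

Take $h(x)=\lambda y-\psi(z)$, $\mathcal U=\{u\in\mathbb R^{n-2}:\|u\|\le\epsilon\}$, and

$$\hat f(x,u)=\big(\tau+\Delta,\ \ \epsilon+(\gamma h(x)+Lm)/\lambda,\ \ u\big).$$

Assumption 2 holds. For any $W\in\mathcal W$, an input can cancel the $z$-part of $W\phi$, and the added $\epsilon$ covers its $y$-part.

On $\mathcal E$ we have $h(x_{j+1})\le\gamma h(x_j)+2Lm-\psi(u_j+s_jb_jv_j)$. By (4),

$$D_0\ge\sum_{j<K}\gamma^{K-1-j}\psi(u_j+s_jb_jv_j)-4Lmk .$$

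Let $\psi_j^\pm=\psi(u_j\pm b_jv_j)$. Convexity and evenness give $\psi_j^++\psi_j^-\ge2\psi(b_jv_j)>0$. The number $\chi_j=(\psi_j^+-\psi_j^-)/(\psi_j^++\psi_j^-)$ lies in $[-1,1]$ and depends only on $u_j$. It satisfies

$$\psi(u_j+s_jb_jv_j)\ge\psi(b_jv_j)(1+s_j\chi_j).$$

Put $c_j=\gamma^{K-1-j}\psi(b_jv_j)$. The martingale sum $\sum c_js_j\chi_j$ has mean zero and variance at most $\|c\|_2^2$. By Cantelli's inequality, it exceeds $-\|c\|_2/2$ with probability at least $1/5$. So with probability at least $1/5-\delta$,

$$D_0\ge\|c\|_1-\tfrac12\|c\|_2-4Lmk. \tag{10}$$

**Part (b).** Take $b=F/\sqrt k$. As $\rho\to0$ and $C\to L$, we have $c_j\to Lb\gamma^{2(K-1-j)}$. The limit of $\|c\|_1-\frac12\|c\|_2$ is at least
$$Lb\big(k-\tfrac12\sqrt k\big)=LF\big(\sqrt k-\tfrac12\big).$$
Choosing $\rho$ and $C$ close enough to these limits proves (b).

**First term of part (a).** Take $b=a/2$, $\rho=a$ and $C=\omega(a)/4$. Then $c_j=\gamma^{3(K-1-j)}a\,\omega(a)/32$, so $\|c\|_1\ge ka\,\omega(a)/64$ by (4). Since $\|c\|_2\le\|c\|_1$, (10) gives

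$$D_0\ge ka\,\omega(a)/128-4Lmk. \tag{11}$$

### C.3 The obstacle

Take $b=a/2$, $C=L/2$, and any $\rho\ge\epsilon$ with $\omega(\rho)\ge L$. Let $v(x)=\sum_{j<K}\langle\phi(x),\mathbf e_{j+1}\rangle v_j$. Take $h(x)=\lambda y+\psi(z)$, $\mathcal U=[-1,1]$, and

$$\hat f(x,u)=\Big(\tau+\Delta,\ \ \epsilon+\big(\gamma h(x)+Lm-\psi(2\rho v(x))\big)/\lambda,\ \ 2\rho u\,v(x)\Big).$$

For every vector $g$, convexity and evenness give $\max_{u=\pm1}\psi(2\rho uv+g)\ge\psi(2\rho v)$. Hence Assumption 2 holds.

Now let $\chi_j$ be the sign of $u_j$, with $\chi_j=1$ when $u_j=0$. Since $b_j\le\rho$, we have $|2\rho u_j+s_jb_j|\le2\rho+s_j\chi_jb_j$, and the right side is at least $\rho$. So on $\mathcal E$,

$$h(x_{j+1})\le\gamma h(x_j)+2Lm+\tfrac12Lb_js_j\chi_j .$$

It follows that $D_0\ge Y-4Lmk$, where

$$Y=-\tfrac14La\sum_{j<K}\gamma^{2(K-1-j)}s_j\chi_j .$$

The products $s_j\chi_j$ are independent uniform signs. Thus $Y$ is symmetric and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By (4), $\mathbb EY^2\ge L^2a^2k/32=L^2\epsilon^2d/32$. The Paley–Zygmund inequality gives $\Pr\big(Y\ge\frac12\sqrt{\mathbb EY^2}\big)\ge3/32$. So with probability at least $3/32-\delta\ge1/12$,

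$$D_0\ge L\epsilon\sqrt d/12-4Lmk. \tag{12}$$

The larger of the leading terms in (11) and (12) is at least $\mathcal D/140$. Choosing the corresponding system proves (a). ∎

## D Proof of Corollary 1

In Case I, the upper bound is (6). In Case II, $d=k$ and $m\le\epsilon$, so the minimum in the corollary equals $k$. The bound $8L\epsilon k$ then applies.

For the lower bound, put $k_0=d\,(\epsilon/(560m))^2\ge2d$. Let $k'$ be the largest of the sums $\sum_{i<K'}\gamma^{2i}$, $1\le K'\le K$, that is at most $k_0$. Either $k'=k$, or $k'\ge k_0-1\ge k_0/2\ge d$. In both cases $\min(n,k')=d$ and $k'\ge\frac12\min(k,k_0)$.

Apply Theorem 2(a) with this $K'$. Since $4Lmk'\le4Lm\sqrt{k'k_0}=L\epsilon\sqrt{dk'}/140$, with probability at least $1/12$,

$$D_0\ge\frac{L\epsilon\sqrt{dk'}}{70}-4Lmk'\ge\frac{L\epsilon\sqrt{dk'}}{140}=\Omega\big(L\epsilon\min\{\sqrt{dk},\,d\epsilon/m\}\big).\qquad∎$$
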